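# Learning with Multi-Step Lookahead: The Optimal Regret Exponent Is 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with $\ell$-step lookahead sees, before acting, the rewards and transitions that every sequence of $\ell$ actions would produce. Regret of order $\sqrt K$ over $K$ episodes is known for $\ell=1$, and for longer lookahead against a restricted class of batching policies. We study regret against the optimal lookahead policy, assuming only that different steps are independent. We treat the lookahead window as an exogenous state and obtain regret $\mathrm{poly}(S,A,H)\,K^{3/4}$ for every $\ell$, up to logarithms, with $S$ states, $A$ actions and horizon $H$. We then prove that no bound with a polynomial prefactor has a smaller exponent, already for $\ell=2$. For fixed $A$, $\ell\ge2$ and $H>\ell$, our bounds determine the minimax regret up to logarithms in both remaining parameters:

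$$\widetilde\Theta\Big(\min\Big\{K,\;S^{1/4}K^{3/4},\;\sqrt{S^{A^{\ell-1}}K}\Big\}\Big).$$

## 1. Introduction

Many controllers know part of the near future. A vehicle receives traffic reports for the next few junctions, and a battery operator sees prices several periods ahead. Such information can raise the attainable reward by a large factor (Merlis et al., 2024). A learner that receives it should therefore be compared with the best policy that also receives it.

For one step of lookahead, Merlis (2024) showed that this comparison is no harder than ordinary tabular reinforcement learning (RL). Longer lookahead is different. The optimal policy decides which options to keep open while new information arrives, so its value depends on a whole tree of future outcomes. Merlis (2026) obtains $\sqrt K$ regret against the best policy that consumes the lookahead in batches. Pla et al. (2026b) compete with the optimal policy in a discounted model where the joint law of the transitions is a product. This leaves a basic question open: *when outcomes within a step may be correlated, can the optimal multi-step lookahead policy be learned with polynomial regret, and at what rate?*

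The obstacle is that the agent observes only what it can reach. The value of keeping a set of states reachable depends on the joint law of their outcomes. There are exponentially many such sets, and the agent may never meet the same one twice.

We answer the question with an idea of Maran, Salaorni and Restelli (2026). In their *partially controllable* Markov decision processes (PCMDPs), the unknown part of the dynamics ignores the agent's actions. One observed transition then supplies Bellman targets for actions that were not played, and estimation errors can be averaged under a law that no policy can change. A lookahead window is an exogenous process of this kind. Their bounds scale with the number of exogenous states and require these states to be observed, so they do not apply here. Both consequences of exogeneity nevertheless survive.

Our contributions are the following.

1. We introduce *Scenario Elimination* (ScenE), with regret $\widetilde O(H^{9/4}S^{3/4}A^{1/4}K^{3/4})$ against the optimal policy. The bound holds for every $\ell$ and for arbitrary correlations within a step.
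2. We prove that the exponent $3/4$ is optimal among bounds with polynomial prefactors. The lower bound holds even if every reward distribution and transition probability of the underlying MDP is known.
3. We introduce *Frontier Value Iteration* (FrontVI), which has $\sqrt K$ regret with a larger prefactor. For fixed $A$, $\ell$ and $H$, the two algorithms together match the lower bound in both $S$ and $K$.

Section 2 defines the model and its exogenous structure. Section 3 gives the algorithms and the bounds, and Section 4 discusses earlier work. The remaining proofs are in Appendix A.

## 2. Framework Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S,A\ge2$. A *table* is a map

$$x:\mathcal S\times\mathcal A\to[0,1]\times\mathcal S,\qquad x(s,a)=\big(r_x(s,a),\,t_x(s,a)\big).$$

We call $x(s,\cdot)$ the *row* of $s$. In each episode the environment draws fresh independent tables $X_1,\dots,X_H$ from fixed unknown laws. The entries of one table may be arbitrarily dependent. The agent starts at a fixed state $s_1$, and playing $a_h$ gives $(r_h,s_{h+1})=X_h(s_h,a_h)$. An *idle* table has zero rewards and leaves the state unchanged. Tables after step $H$ are idle.

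**Definition 1 (Lookahead).** Fix $1\le\ell\le H$. Before choosing $a_h$, the agent sees, for each $t=h,\dots,h+\ell-1$, the rows of $X_t$ at all states that some action sequence from $s_h$ reaches at step $t$.

**Agent's Regret.** A policy may use everything seen so far. Let $V^\pi$ be its expected total reward and $V^\star=\sup_\pi V^\pi$. A learner that plays $\pi_k$ in episode $k$ has regret

$$R_K=\sum_{k=1}^K\big(V^\star-V^{\pi_k}\big).$$

The notation $\widetilde O$ hides factors polylogarithmic in $S,A,H,K$. We also write

$$m=\min\{S,A^{\ell-1}\},\qquad C=\min\{S,A^H\}.$$

### 2.1 Lookahead as a PCMDP

Define the *window*, the *fresh table* and the *augmented state* by

$$W_h=(X_h,\dots,X_{h+\ell-2}),\qquad Y_h=X_{h+\ell-1},\qquad z_h=(s_h,W_h).$$

The window is the exogenous part of $z_h$, and $s_h$ is the controllable part. Actions before step $h$ use only tables up to $X_{h+\ell-2}$. Hence $Y_h$ is independent of $z_h$ under every policy.

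For the upper bounds we prepend $\ell-1$ idle steps, so that $z_1$ is deterministic. The learner can simulate these steps. They change no values, create no new reachable states and at most double the horizon, which we still denote by $H$. The constant $C$ keeps its original value.

The *local part* of $z=(s,W)$ consists of $s$ and the rows of $W$ reachable from $s$. A function of $z$ is *local* if it depends only on this part. The *frontier* $F(z)$ is the set of states reachable from $s$ after all the tables of $W$ have been applied. It has at most $m$ elements. At step $h$ the agent sees exactly the local part of $z_h$ and the rows of $Y_h$ on $F(z_h)$.

**Value Functions and Bellman Operators.** Given $z=(s,W)$ and a table $y$, split the sequence $(W,y)$ into its first table $x$ and the remainder $W'$. Put

$$\mathcal Bf(z,y)=\max_{a}\big\{r_x(s,a)+f\big(t_x(s,a),W'\big)\big\},\qquad \mathcal T_hf(z)=\mathbb E\big[\mathcal Bf(z,Y_h)\big].$$

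Let $U^\star_{H+1}=0$ and $U^\star_h=\mathcal T_hU^\star_{h+1}$. A policy is *greedy* for $(f_h)_h$ if at step $h$ it plays a maximizer in $\mathcal Bf_{h+1}(z_h,Y_h)$.

The next two lemmas are the forms that the ideas of Maran et al. (2026) take here.

**Lemma 1 (Counterfactual targets).** *If $f$ is local, then $\mathcal Bf(z,y)$ and its maximizers depend only on the local part of $z$ and the rows of $y$ on $F(z)$.*

*Proof.* Every row reachable from a successor of $s$ is reachable from $s$. ∎

One observation therefore gives an unbiased sample of $\mathcal T_hf(z_h)$ for every local $f$, whichever action is played. By backward induction, all value functions in this paper are local, so their greedy policies can be executed.

**Lemma 2 (Domination).** *For each $h$ there is a measure $\mu_h$ of total mass at most $C$ such that, under every policy, $z_h$ has a density $q\in[0,1]$ with respect to $\mu_h$.*

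*Proof.* Let $\mathcal R_h$ be the set of states reachable from $s_1$ at step $h$. It has at most $C$ elements and is a function of $X_1,\dots,X_{h-1}$, so it is independent of $W_h$. Since $s_h\in\mathcal R_h$,

$$\mathbb P^\pi(s_h=s,\,W_h\in E)\le\mathbb P(s\in\mathcal R_h)\,\mathbb P(W_h\in E)=:\mu_h(\{s\}\times E).\qquad∎$$

**Routing.** Suppose that a driver can enter a region with several exits, and learns which exits are open after entering. The value of entering depends on the probability that at least one exit is open. Closures often share a cause, such as weather, so the individual closure probabilities do not determine this value. The exits form the frontier, and our lower bound has this structure.

## 3. Algorithms

### 3.1 Scenario-based Approach: ScenE

Estimating the joint law of a table would take exponentially many samples. ScenE instead represents each law by a list of $n$ tables, called scenarios, and asks only that the list predict the observed Bellman targets.

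**Algorithm Structure.** Let $\mathcal G$ be the set of tables with rewards in $\{0,1/K,\dots,1\}$. For a list $b\in\mathcal G^n$, define

$$\mathcal T^bf(z)=\frac1n\sum_{i=1}^n\mathcal Bf(z,b_i).$$

A *model* $\theta=(b^1,\dots,b^H)$ has one list per step. The set $\Theta$ of models satisfies $\log|\Theta|=HnSA\log(S(K+1))$. The value functions of $\theta$ are $f^\theta_{H+1}=0$ and $f^\theta_h=\mathcal T^{b^h}f^\theta_{h+1}$. With superscripts indexing episodes, put

$$L_h^k(g,f)=\sum_{i<k}\big(g(z_h^i)-\mathcal Bf(z_h^i,Y_h^i)\big)^2 .$$

This loss is observable by Lemma 1. The parameters are

$$n=\Big\lceil\sqrt{\tfrac{K}{HSA}}\Big\rceil,\qquad \eta=H\sqrt{\tfrac{\log(2eS)}{2n}}+\tfrac1K,$$

$$\Lambda=8H^2\log(2HK|\Theta|),\qquad \beta=\tfrac32K\eta^2+2\Lambda .$$

> **Algorithm 1: Scenario Elimination (ScenE).** For $k=1,\dots,K$:
>
> 1. Let $\Theta_k$ contain the models $\theta$ such that, for every $h$,
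> $$L_h^k(f_h^\theta,f_{h+1}^\theta)\le\min_{b\in\mathcal G^n}L_h^k(\mathcal T^bf_{h+1}^\theta,f_{h+1}^\theta)+\beta.$$
> 2. Choose $\theta_k\in\Theta_k$ maximizing $f_1^\theta(z_1)$, or any model if $\Theta_k$ is empty.
> 3. Play the greedy policy of $f^{\theta_k}$.

**Theoretical Guarantees.** The following bound does not depend on $\ell$.

**Theorem 1.** *For every instance and every $\ell$, ScenE satisfies*

$$\mathbb E[R_K]\le\widetilde O\big(H^{9/4}\,C^{1/2}\,(SA)^{1/4}\,K^{3/4}\big).$$

Since $C\le S$, the prefactor is polynomial. The exponent comes from balancing two costs. Using only $n$ scenarios costs about $K/\sqrt n$, and learning them costs about $\sqrt{nK}$.

### 3.2 Frontier-based Approach: FrontVI

When $K$ is very large, frontiers repeat and their laws can be estimated one at a time. Let $N\le S^m$ be the number of nonempty subsets of $\mathcal S$ with at most $m$ elements.

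**Algorithm Structure.** Let $\nu^k_{h,F}$ count the episodes before $k$ in which $F(z_h)=F$. Let $Y_{h,F,i}$ be the fresh table in the $i$-th such episode, of which only the rows on $F$ are needed. Let $n^k_{h,F}$ be the largest power of two not exceeding $\nu^k_{h,F}$, or zero if the count is zero. Put

$$\iota=\ell mA\log(S(K+1))+\log(HK^2).$$

> **Algorithm 2: Frontier Value Iteration (FrontVI).** For $k=1,\dots,K$:
>
> 1. Set $f^k_{H+1}=0$.
> 2. For $h=H,\dots,1$ and each $z$, write $F=F(z)$ and $n=n^k_{h,F}$. If $n=0$, set $f^k_h(z)=H-h+1$. Otherwise set
> $$f_h^k(z)=\min\Big\{H-h+1,\ \frac1n\sum_{i=1}^n\mathcal Bf^k_{h+1}(z,Y_{h,F,i})+3H\sqrt{\iota/n}\Big\}.$$
> 3. Play the greedy policy of $f^k$.

Each sample updates every augmented state with the same frontier, including states that were never visited.

**Theoretical Guarantees.**

**Theorem 2.** *For every instance and every $\ell$, FrontVI satisfies*

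$$\mathbb E[R_K]\le\widetilde O\big(H^{5/2}\sqrt{mA\,C\,N\,K}\big).$$

**Lower Bound.** The exponent in Theorem 1 and the factor $N$ in Theorem 2 both reflect real difficulties.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $\ell\ge2$ and $H\ge\ell+1$, and let $j$ be an integer with $2\le j\le A^{\ell-1}$ and $S\ge2j+1$. For every $K$ and every algorithm, some instance satisfies*

$$\mathbb E[R_K]\ge\frac{c\,2^{-j}}{\sqrt{j\log S}}\,\min\Big\{K,\ (S/j)^{1/4}K^{3/4},\ \sqrt{(S/(4j))^{j}K}\Big\}.$$

*This holds even if the algorithm is given the law of every individual row.*

**Corollary 4.**

*(a) Fix $A\ge2$, $\ell\ge2$ and $H>\ell$. For all $S>2A^{\ell-1}$ and all $K$, the minimax expected regret is*

$$\widetilde\Theta\big(\min\{K,\ S^{1/4}K^{3/4},\ \sqrt{S^mK}\}\big),$$

*with constants depending only on $A,\ell,H$.*

*(b) For no $\alpha<3/4$ is there an algorithm with expected regret $\mathrm{poly}(S,A,H)\,K^\alpha$ on all instances, even when $\ell=2$ and $H=3$.*

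In (a), the middle term is the smallest throughout $S\le K\le S^{2m-1}$. The $\sqrt K$ regime thus begins only after a number of episodes whose degree in $S$ is exponential in $\ell$.

## 4. Related Works

Merlis (2024) proves regret $\widetilde O(\sqrt{H^3SAK})$ for one-step reward lookahead and $\widetilde O(\sqrt{H^2SK}(\sqrt H+\sqrt A))$ for one-step transition lookahead. Like us, that work assumes independence only across steps. The closest work is Merlis (2026), which treats multi-step lookahead and competes with adaptive batching policies. Theorem 1 removes the restriction on the comparator, and Corollary 4 shows that a polynomial $\sqrt K$ guarantee cannot survive its removal.

Pla et al. (2025) show that exact planning is NP-hard with two steps of transition lookahead. Pla et al. (2026b) give an approximation scheme and a regret bound for the discounted problem, using a product of empirical transition laws. In our hard instances all individual rows have known laws, so such an estimator carries no information about the optimal action. Lu et al. (2026) develop a Bellman theory for multi-step transition predictions.

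Exogenous structure is exploited by Wan et al. (2024), Liang et al. (2026), Pla et al. (2026a) and Maran et al. (2026). Our use of counterfactual targets and of a policy-independent reference law comes from the last of these. In our problem, the agent's position also determines which part of the exogenous input is revealed.

Several tools are borrowed. The confidence set of ScenE is that of GOLF (Jin et al., 2021). Lemma 2 bounds the coverability coefficient of Xie et al. (2023), who prove a similar bound for exogenous block MDPs, and Lemma 5 is a version of their potential argument. Lemma 6 uses Maurey's sampling method (Pisier, 1981), which also underlies the rates for convex aggregation (Tsybakov, 2003). The exponent $3/4$ is familiar from high-dimensional contextual bandits (Abe and Long, 1999; Foster and Rakhlin, 2020). FrontVI follows UCBVI (Azar et al., 2017), and its analysis uses the count profiles of Zhang et al. (2024). The lower bound uses Assouad's method.

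## 5. Discussion and Conclusions

The optimal multi-step lookahead policy can be learned from polynomially many episodes, for any lookahead length and any correlations within a step. The second step of lookahead changes the best exponent attainable with a polynomial prefactor from $1/2$ to $3/4$.

The slower rate comes from seeing only reachable rows. If whole tables are shown, the optimal value is unchanged, because the proof of Lemma 3 also covers such policies. One can then run FrontVI with the single frontier $\mathcal S$, and the proof of Theorem 2 applies with $N=1$.

**Limitations and Future Work.** Our results are statistical. ScenE searches an exponentially large class, and we do not claim an efficient implementation. The dependence on $S$ is tight for fixed $A$, $\ell$ and $H$. We have not determined the best prefactor when these parameters grow.

## A. Proofs and Regret Analysis

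Every step-$h$ value function below takes values in $[0,H-h+1]$. In particular, all Bellman targets lie in $[0,H]$.

### A.1 Results of General Interest

**Lemma 3.** *Let $f_1,\dots,f_H$ be bounded local functions and $f_{H+1}=0$. Every policy satisfies*

$$V^\pi\le f_1(z_1)-\sum_{h=1}^H\mathbb E^\pi\big[(f_h-\mathcal T_hf_{h+1})(z_h)\big],$$

*with equality if $\pi$ is greedy for $f$. In particular, $V^\star=U_1^\star(z_1)$, and this value is attained.*

*Proof.* We have $r_h+f_{h+1}(z_{h+1})\le\mathcal Bf_{h+1}(z_h,Y_h)$, with equality for a greedy action. Since $Y_h$ is independent of $z_h$, the right side has expectation $\mathbb E^\pi[\mathcal T_hf_{h+1}(z_h)]$. Sum over $h$ and rearrange. For the last claim take $f=U^\star$. ∎

**Lemma 4.** *Let $f$ be $U^\star_h$ or $f^\theta_h$. Changing the rewards of one table in $(W,y)$ by at most $\rho$, while keeping its transitions, changes $\mathcal Bf((s,W),y)$ by at most $\rho$.*

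*Proof.* Suppose that $f$ has this Lipschitz property in each table of its window, as the zero function does. In $\mathcal Bf$, the rewards of the first table enter only through $r_x(s,a)$, and the other tables enter only through $f$. Maxima and averages preserve the property, so backward induction applies. ∎

**Lemma 5.** *Let $\mu$ have mass at most $C$. Let $q_1,\dots,q_K$ take values in $[0,1]$, and let $|\delta_k|\le H$. If $\sum_{i<k}\int\delta_k^2q_i\,d\mu\le\beta'$ for every $k$, then*

$$\sum_{k=1}^K\int|\delta_k|q_k\,d\mu\le\sqrt{2CK(\beta'+CH^2)\log(1+K)}.$$

*Proof.* Put $Q_k=1+\sum_{i<k}q_i$. By Cauchy–Schwarz,

$$\sum_k\int|\delta_k|q_k\,d\mu\le\Big(\sum_k\int\delta_k^2Q_k\,d\mu\Big)^{1/2}\Big(\int\sum_k\frac{q_k^2}{Q_k}\,d\mu\Big)^{1/2}.$$

The first sum is at most $K(\beta'+CH^2)$. Since $u\le2\log(1+u)$ on $[0,1]$,

$$q_k^2/Q_k\le q_k/Q_k\le2\log(Q_{k+1}/Q_k).$$

These terms sum to at most $2\log(1+K)$. ∎

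### A.2 Regret Bound for ScenE

We first show that short lists approximate the Bellman operator under all policies at once.

**Lemma 6.** *For every $h$ and every $f=f^\theta_{h+1}$ there is a list $b\in\mathcal G^n$ such that, for every policy $\pi$,*

$$\mathbb E^\pi\big[(\mathcal T^bf-\mathcal T_hf)^2(z_h)\big]\le\eta^2 .$$

*Proof.* Draw $b_1,\dots,b_n$ independently from the law of $Y_h$. For a fixed window $W$, set

$$D(W)=\max_s|\mathcal T^bf(s,W)-\mathcal T_hf(s,W)|.$$

Hoeffding's inequality gives $\mathbb P(D(W)^2>u)\le\min\{1,2Se^{-2nu/H^2}\}$. Integrating in $u$ gives

$$\mathbb E_b[D(W)^2]\le H^2\log(2eS)/(2n).$$

By Fubini's theorem, some fixed list satisfies the same bound on $\mathbb E[D(W_h)^2]$. The law of $W_h$ does not depend on the policy, so this list works for every $\pi$. Rounding its rewards to the grid changes $\mathcal T^bf$ by at most $1/K$, by Lemma 4. The triangle inequality in $L^2$ concludes the proof. ∎

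Choose lists by Lemma 6 for $h=H,\dots,1$ in turn, and call the resulting model $\theta^\circ$. Lemma 3, applied to an optimal policy, gives

$$f_1^{\theta^\circ}(z_1)\ge V^\star-H\eta.\tag{1}$$

**Lemma 7.** *With probability at least $1-1/K$, the following holds for all $k$. We have $\theta^\circ\in\Theta_k$, and every $\theta\in\Theta_k$ satisfies*

$$\sum_{i<k}\mathbb E^{\pi_i}\big[(f_h^\theta-\mathcal T_hf^\theta_{h+1})^2(z_h)\big]\le4\beta\qquad\text{for all }h.$$

*Proof.* Fix $h$ and a pair $(g,f)=(f_h^\theta,f_{h+1}^\theta)$. Write $y_i=\mathcal Bf(z^i_h,Y^i_h)$, and define

$$D_i=(g(z_h^i)-y_i)^2-(\mathcal T_hf(z_h^i)-y_i)^2,\qquad e_i=\mathbb E^{\pi_i}\big[(g-\mathcal T_hf)^2(z_h)\big].$$

Let $\mathbb E_i$ denote expectation given the earlier episodes. The conditional mean of $y_i$ given $z_h^i$ is $\mathcal T_hf(z^i_h)$, so $\mathbb E_iD_i=e_i$. Also $|D_i|\le H^2$, and factoring the difference of squares gives $\mathbb E_iD_i^2\le4H^2e_i$.

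Take $\lambda=1/(8H^2)$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ yields

$$\mathbb E_ie^{\lambda D_i}\le e^{3\lambda e_i/2},\qquad\mathbb E_ie^{-\lambda D_i}\le e^{-\lambda e_i/2}.$$

Apply the maximal inequality for nonnegative supermartingales, and take a union bound over the $H|\Theta|$ choices of $(h,\theta)$. With probability at least $1-1/K$, for all of them and all $k$,

$$\tfrac12\sum_{i<k}e_i-\Lambda\ \le\ L^k_h(g,f)-L_h^k(\mathcal T_hf,f)\ \le\ \tfrac32\sum_{i<k}e_i+\Lambda.\tag{2}$$

Call the middle term the excess loss of $(g,f)$. Every pair $(\mathcal T^bf^\theta_{h+1},f^\theta_{h+1})$ belongs to some model, so it is covered by (2).

Every excess loss is at least $-\Lambda$. That of $\theta^\circ$ is at most $\frac32K\eta^2+\Lambda=\beta-\Lambda$. Hence $\theta^\circ\in\Theta_k$.

Now let $\theta\in\Theta_k$. By Lemma 6 and (2), some list has excess loss at most $\beta-\Lambda$ against $f^\theta_{h+1}$. The excess loss of $\theta$ is therefore at most $2\beta-\Lambda$. The left inequality in (2) gives $\sum_{i<k}e_i\le4\beta$. ∎

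**Proof of Theorem 1.** If $K<HSA$, the trivial bound $R_K\le HK$ suffices, so assume $K\ge HSA$.

Put $\delta_h^k=f_h^{\theta_k}-\mathcal T_hf^{\theta_k}_{h+1}$. On the event of Lemma 7, the choice of $\theta_k$, inequality (1) and Lemma 3 give

$$V^\star-V^{\pi_k}\le H\eta+f_1^{\theta_k}(z_1)-V^{\pi_k}=H\eta+\sum_h\mathbb E^{\pi_k}[\delta_h^k(z_h)].$$

For each $h$, apply Lemma 5 with the densities of Lemma 2 and $\beta'=4\beta$. The failure event contributes at most $H$ in expectation. Thus

$$\mathbb E[R_K]\le H+HK\eta+H\sqrt{2CK(4\beta+CH^2)\log(1+K)}.$$

By the choice of $n$, both $K\eta^2$ and $\Lambda$ are $\widetilde O(H^2\sqrt{HSAK})$. Moreover $C\le S\le\sqrt{HSAK}$. Substitution proves the theorem. ∎

### A.3 Regret Bound for FrontVI

For every $(h,F)$, draw in advance independent copies $Y_{h,F,1},Y_{h,F,2},\dots$ of $Y_h$, independently across pairs. Use the $i$-th copy when frontier $F$ occurs at step $h$ for the $i$-th time. The frontier is determined before the fresh table is drawn, so this construction gives the interaction its correct law.

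**Lemma 8.** *With probability at least $1-1/K$, we have $f^k_h\ge U_h^\star$ for all $h$ and $k$.*

*Proof.* A local part consists of a state and at most $(\ell-1)m$ rows, and the rows of one table determine which rows of the next are included. So there are at most $(S(K+1))^{\ell mA}$ local parts with rewards on the grid. By Hoeffding's inequality and a union bound, with probability at least $1-1/K$,

$$U_h^\star(z)-\frac1n\sum_{i\le n}\mathcal BU^\star_{h+1}(z,Y_{h,F(z),i})\le H\sqrt{\iota/n}$$

for all these $z$, all $h$ and all $n\le K$.

Rounding the rewards of a general $z$ preserves its frontier. By Lemma 4, it changes the left side by at most $2\ell/K\le2H\sqrt{\iota/n}$. The bonus therefore covers the error at every $z$. The claim follows by backward induction, since $\mathcal B$ is monotone and $U_h^\star\le H-h+1$. ∎

The function $f^k_{h+1}$ depends on the step-$h$ data through the counts. To handle this, call any array $\mathbf n=(n_{h,F})$ a *profile* if its entries are zero or powers of two not exceeding $K$. There are at most $(2+\log_2K)^{HN}$ profiles. Let $f^{\mathbf n}$ be the functions that FrontVI computes with these sample sizes.

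Fix $h$. Let $w_F=\mu_h\{z:F(z)=F\}$, and let $\mu_F$ be the restriction of $\mu_h$ to this set, normalized to mass one. Frontiers with $w_F=0$ almost surely never occur at step $h$ and are omitted. With $n=n_{h,F}$, define

$$Z_F^{\mathbf n}=\frac n{H^2}\int\Big(\frac1n\sum_{i\le n}\mathcal Bf_{h+1}^{\mathbf n}(z,Y_{h,F,i})-\mathcal T_hf_{h+1}^{\mathbf n}(z)\Big)^2d\mu_F(z),$$

and set $Z^{\mathbf n}_F=0$ if $n=0$.

**Lemma 9.** $\ \mathbb E\big[\max_{\mathbf n}\sum_FZ_F^{\mathbf n}\big]\le HN\log(2+\log_2K)+N\log3$.

*Proof.* Fix $\mathbf n$ and condition on the copies drawn for steps after $h$. This fixes $f^{\mathbf n}_{h+1}$ and makes the variables $Z_F^{\mathbf n}$ independent.

For fixed $z$, let $G$ be $n/H^2$ times the squared error in the integral. Hoeffding's inequality gives $\mathbb P(G>u)\le2e^{-2u}$, so

$$\mathbb Ee^G\le1+\int_0^\infty2e^{-u}\,du=3.$$

By Jensen's inequality, $\mathbb E\exp(Z_F^{\mathbf n})\le3$, and hence $\mathbb E\exp(\sum_FZ_F^{\mathbf n})\le3^N$. Finally,

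$$\mathbb E\max_{\mathbf n}\sum_FZ^{\mathbf n}_F\le\log\sum_{\mathbf n}\mathbb E\exp\Big(\sum_FZ_F^{\mathbf n}\Big).\qquad∎$$

**Proof of Theorem 2.** Put $\delta^k_h=(f_h^k-\mathcal T_hf_{h+1}^k)_+$. Lemmas 3 and 8 give

$$\mathbb E[R_K]\le H+\sum_h\mathbb E\sum_k\mathbb E^{\pi_k}[\delta_h^k(z_h)].\tag{3}$$

Fix $h$. Let $p_{k,F}=\mathbb P^{\pi_k}(F(z_h)=F)$ and $e_{k,F}^2=\int(\delta_h^k)^2d\mu_F$, and put

$$\Gamma=\max_k\sum_F(1+\nu^k_{h,F})\,e_{k,F}^2 .$$

The density $q$ in Lemma 2 satisfies $q^2\le q$. Applying Cauchy–Schwarz within each frontier, and then across frontiers, gives

$$\mathbb E^{\pi_k}[\delta_h^k(z_h)]\le\sum_F\sqrt{p_{k,F}w_F}\;e_{k,F}\le\sqrt\Gamma\,\Big(\sum_F\frac{w_F\,p_{k,F}}{1+\nu^k_{h,F}}\Big)^{1/2}.$$

For each $F$, the tower rule gives

$$\mathbb E\sum_k\frac{p_{k,F}}{1+\nu^k_{h,F}}=\mathbb E\sum_k\frac{\mathbf 1\{F(z_h^k)=F\}}{1+\nu^k_{h,F}}\le1+\log K.$$

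Since $\sum_Fw_F\le C$, Cauchy–Schwarz bounds the $h$-th term of (3) by $\sqrt{KC(1+\log K)\,\mathbb E\Gamma}$.

It remains to bound $\Gamma$. A frontier with count zero contributes at most $H^2$. Otherwise, let $\mathbf n$ be the profile of episode $k$ and $n=n^k_{h,F}$. Then $1+\nu^k_{h,F}\le2n$. Also $\delta_h^k$ is at most the absolute empirical error plus the bonus, so

$$e_{k,F}^2\le\frac{2H^2Z_F^{\mathbf n}+18H^2\iota}{n}.$$

Therefore $\Gamma\le4H^2\max_{\mathbf n}\sum_FZ_F^{\mathbf n}+36H^2\iota N$. By Lemma 9 and $\ell\le H$, we get $\mathbb E\Gamma=\widetilde O(H^3mAN)$. Substituting in (3) proves the theorem. ∎

### A.4 Proof of the Lower Bound

We hide one independent sign in each of many frontiers, and show that all these signs fit into a single joint law.

**Parameters.** Let $g$ be the largest power of two with $g\le(S-1)/j$. Then $g\ge2$ and $g\ge S/(4j)$. Let $M\in[1,g^{j-1}]$ be a power of two, to be chosen later, and put

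$$L=2\log(16g^j),\qquad\varepsilon=\min\Big\{\frac1{\sqrt{LM}},\ \sqrt{\frac{Mg}{6K}}\Big\}\le\frac12 .$$

Reserve one state as a sink, which is absorbing and gives no reward. Among the other states choose disjoint groups $G_1,\dots,G_j$. The last group has size $g$. The others have sizes that are powers of two, at most $g$, with product $M$. For $b<j$, identify $G_b$ with a vector space over $\mathbb F_2$. A *context* is a pair $(u,i)$ with $u\in G_1\times\dots\times G_{j-1}$ and $i\in G_j$. It names one state in each group, and there are $Mg$ contexts.

**The instance.**

- At step 1, one action, *enter*, leads with zero reward to the root of a tree. Every other action, *leave*, pays $1-2^{-j}$ and leads to the sink.
- Fix $j$ distinct action sequences of length $\ell-1$. During steps $2,\dots,\ell$ the state records a prefix of one of them, and any deviation leads to the sink. This needs at most $j$ states per step, and states may be reused at different steps. All these rewards are zero.
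- Table $X_\ell$ contains a uniformly random context. Completing the $b$-th sequence leads to the context's state in $G_b$.
- Table $X_{\ell+1}$ contains a random sign $\xi_s$ for each state $s$ in the groups. Every action at $s$ pays $\mathbf 1\{\xi_s=-1\}$ and leads to the sink.

All remaining entries pay zero and lead to the sink. At step 1 the agent sees the context but no signs. If it enters, it sees the $j$ signs of that context at step 2, while all $j$ states are still reachable.

**The law of the signs.** Call $v\in\{\pm1\}^{Mg}$ *admissible* if

$$\Big|\varepsilon\sum_uv_{u,i}(-1)^{\langle u,y\rangle}\Big|\le1\qquad\text{for all }i\in G_j\text{ and }y\in G_1\times\dots\times G_{j-1}.$$

By Hoeffding's inequality, a uniformly random $v$ fails to be admissible with probability at most $2Mg\,e^{-L/2}\le1/8$.

For admissible $v$, draw independent uniform $y_b\in G_b$ and $\sigma_b\in\{\pm1\}$ for $b<j$. Set $\xi_s=\sigma_b(-1)^{\langle s,y_b\rangle}$ for $s\in G_b$. Then draw the signs on $G_j$ conditionally independently, with

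$$\mathbb E[\xi_i\mid y,\sigma]=\varepsilon\Big(\prod_{b<j}\sigma_b\Big)\sum_uv_{u,i}(-1)^{\langle u,y\rangle}.$$

Fix a context $(u,i)$. The product of any nonempty proper subset of its $j$ signs has mean zero, because some $\sigma_b$ appears exactly once in its conditional mean. By orthogonality of characters, the product of all $j$ signs has mean

$$\varepsilon\sum_{u'}v_{u',i}\,\mathbb E(-1)^{\langle u+u',y\rangle}=\varepsilon v_{u,i}.$$

The signs of the context therefore have the law

$$Q_{v_{u,i}}(\xi)=2^{-j}\Big(1+\varepsilon v_{u,i}\prod_{b=1}^j\xi_b\Big).\tag{4}$$

In particular, every single sign is uniform, so the law of each row is the same for all admissible $v$.

By (4), entering and then playing optimally is worth $1-2^{-j}-\Delta v_{u,i}$, where $\Delta=2^{-j}\varepsilon$. Leaving is worth $1-2^{-j}$. Each wrong first action thus costs at least $\Delta$.

**Counting wrong actions.** Formula (4) is a probability law for every $v$, admissible or not. For every $v$, consider the experiment in which each episode draws a uniform context and then $j$ signs from (4). The algorithm can be run in this experiment, and for admissible $v$ the run has the same law as in the instance above. Let $E(v)\le K$ be its expected number of wrong first actions.

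Suppose that $v$ and $v'$ differ in one context. Even if the $j$ signs are revealed after every episode, the Kullback–Leibler divergence between the two laws of the data is at most

$$\frac K{Mg}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3K\varepsilon^2}{Mg}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The context of an episode is independent of earlier data. So whenever this context occurs, the probability of a wrong action, averaged over $v$ and $v'$, is at least $1/4$.

It follows that $E(v)$ averages at least $K/4$ over uniform $v$. Inadmissible vectors contribute at most $K/8$ to this average. Some admissible $v$ therefore has $E(v)\ge K/8$, and its instance satisfies

$$\mathbb E[R_K]\ge2^{-j-3}\,\varepsilon K.$$

**Choice of $M$.** Let $M^*=\sqrt{6K/(Lg)}$, the value at which the two terms defining $\varepsilon$ are equal.

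- If $M^*<1$, take $M=1$. Then $\varepsilon=L^{-1/2}$.
- If $1\le M^*\le g^{j-1}$, take $M\in(M^*/2,M^*]$. Then $\varepsilon\ge(g/(24LK))^{1/4}$.
- If $M^*>g^{j-1}$, take $M=g^{j-1}$. Then $\varepsilon=\sqrt{g^j/(6K)}$.

Since $g\ge S/(4j)$ and $L=O(j\log S)$, Theorem 3 follows. ∎

### A.5 Proof of Corollary 4

(a) The quantities $m=A^{\ell-1}$ and $C\le A^H$ are bounded by constants. The upper bound follows from $R_K\le HK$ and the better of Theorems 1 and 2, using $N\le S^m$. The lower bound is Theorem 3 with $j=m$.

(b) Suppose that the prefactor has degree $D$ in $S$. Choose $j\ge2$ with $\alpha+D/(2j)<3/4$, and take $\ell=2$, $H=3$, $A=j$ and $K=S^{2j}$. As $S\to\infty$, the assumed bound is $O(K^{\alpha+D/(2j)})$. Theorem 3 gives regret $\Omega(K^{3/4}/\sqrt{\log K})$, a contradiction. ∎
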